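# Online Outperformance Inverse Optimization: The Price of Determinism in Learning to Outperform an Agent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outperformance inverse optimization looks for a linear objective whose optimal solutions are at least as good as an agent's actions in every component. We ask how much a learner must lose if it acts while the observations arrive, given that such an objective exists. Against an optimal agent, deterministic learners are known to attain the optimal regret. We show that outperformance requires randomization. With $d\ge5$ components and $T$ rounds, the minimax cumulative outperformance suboptimality loss of deterministic learners is $\tilde\Theta(T^{1-1/(d-2)})$. It is $\tilde\Theta(T^{1-2/(d-2)})$ if they see the feasible region before choosing a weight. For randomized learners it is $\Theta(d)$, independently of $T$. For integer programs over $\{0,\dots,M\}^d$, the three optimal numbers of errors are $(M+1)^{\Theta(d^2)}$, $\Theta(d^3\log(M+1))$, and $\Theta(d^2\log(M+1))$. For M$^\natural$-convex regions, a deterministic rule with one oracle call per round makes at most $d(d-1)/2$ errors, and this number is exactly optimal.

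## 1. Introduction

An optimization model can assist a decision maker only once its objective is fixed, and inverse optimization fixes it from recorded decisions. Kitaoka (2026a) proposed a new goal for this task: the optimal solutions of the learned objective should dominate the recorded decisions, and need not reproduce them. That paper introduces the outperformance suboptimality (OS) loss and studies its offline minimization and generalization. It leaves the use of this loss with state-by-state updates to future work.

One question precedes any choice of update rule. Suppose that some weight outperforms the agent in every round. How much must a learner lose while searching for it? The OS loss is nonconvex, so a failure need not reveal a halfspace containing a good weight. We find that the answer depends on whether the learner may randomize, and on whether it sees the feasible region before choosing its weight. We call a deterministic learner *informed* if it does and *committed* if it does not. Our four contributions are summarized in Table 1.

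**Deterministic learners.** We determine the minimax cumulative OS loss of both types up to logarithmic factors (Theorem 6.1). Polynomial growth begins at $d=4$ for committed learners and at $d=5$ for informed ones. The main tool is a covering bound for the caps of a convex body that meet a coordinate hyperplane (Proposition 5.2).

**Randomized learners.** A randomized learner has expected total OS loss at most $9d+7$, and linear dependence on $d$ is necessary (Theorem 6.2).

**Integer programs.** We bound the optimal number of failures to outperform from both sides for all three types (Theorem 6.3). For 0-1 programs the three numbers are $2^{\Theta(d^2)}$, $\Theta(d^3)$, and $\Theta(d^2)$.

**M$^\natural$-convex regions.** Raising the priority of each component that falls short is an exactly optimal deterministic rule (Theorem 6.4).

*Table 1. Minimax values on realizable sequences. The notation $\tilde\Theta$ is for fixed $d\ge4$ and hides powers of $\log T$. The entry $\Theta(d)$ is for $T\ge d$.*

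| Regions | Metric | Committed | Informed | Randomized |
|---|---|---|---|---|
| in $[0,1]^d$ | OS loss | $\tilde\Theta(T^{1-1/(d-2)})$ | $\tilde\Theta(T^{1-2/(d-2)})$ | $\Theta(d)$ |
| in $\{0,\dots,M\}^d$ | errors | $(M+1)^{\Theta(d^2)}$ | $\Theta(d^3\log(M+1))$ | $\Theta(d^2\log(M+1))$ |
| M$^\natural$-convex | errors | $\binom d2$ | $\binom d2$ | $\Theta(d\log d)$ |

## 2. Related work

**Online inverse linear optimization.** For an optimal agent, the $O(\sqrt T)$ regret of Bärmann et al. (2017) was improved to $O(d\log T)$ (Gollapudi et al., 2021; Sakaue et al., 2025). Dewasurendra obtained $O(d)$ with covers at all scales, and Cai et al. (2026) obtained it efficiently. The optimal rate is $\Theta(\sqrt d)$ (Sakaue, 2026a), and committed learners attain it (Gupta et al., 2026; Zhou, 2026). These rates concern regret in the true objective under a Euclidean normalization. Extensions to suboptimal agents grow with the agent's cumulative suboptimality (Sakaue et al., 2025; Sakaue, 2026b), which may be linear in $T$ in our setting. For optimal agents, Kitaoka (2026b) gives finite mistake bounds for integer programs, and Oki and Sakaue (2026) give $O(d\log d)$ mistakes on M-convex sets.

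**Randomization in online learning.** Deterministic proper learners can fail where randomized ones succeed (see Chase and Mehalel, 2026). Raman et al. (2024) separate deterministic from randomized learnability under abstract set-valued feedback. They also prove that the two are equivalent when the Helly number is finite. Our coordinatewise quantile rule is an instance of this Helly principle.

**Techniques.** Our randomized learner uses a multiscale entropy, as in Bubeck et al. (2018). Related horizon-free entropy bounds for realizable regression appear in Doron-Arad et al. (2026). Cap coverings go back to Ewald et al. (1970), and the idea of pairing primal and polar volumes comes from Arya et al. (2020). The cubic lower bound adapts the density-restoring argument of Göös et al. (2017). The randomized error bounds use standard halving and binary-search arguments (Littlestone, 1988; Goldman et al., 1993; Maass and Turán, 1994).

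**Position of this paper.** We know of no earlier online guarantee for outperformance. Our upper bounds allow the agent to be suboptimal in every round. Our lower bounds show that the deterministic guarantees above do not extend to this goal, whatever the computational budget.

## 3. Problem setting

Let $\Delta$ be the probability simplex in $\mathbb R^d$. We identify a state with its *region*, a nonempty compact set $\mathcal X\subset\mathbb R^d$. An optimal solution for $\theta\in\Delta$ is a maximizer of $\langle\theta,\cdot\rangle$ on $\mathcal X$. A point $y$ *dominates* $x$ if $y\ge x$ componentwise, and we put $\mathcal X_{\ge x}=\{y\in\mathcal X: y\ge x\}$.

A sequence of regions $\mathcal X^t$ and actions $x^t\in\mathcal X^t$, $t=1,\dots,T$, is fixed in advance. In round $t$ the learner chooses $\theta^t\in\Delta$ and then learns the pair $(\mathcal X^t,x^t)$.

- For a **committed** learner, $\theta^t$ is a function of the earlier pairs.
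- For an **informed** learner, it is a function of the earlier pairs and $\mathcal X^t$.
- A **randomized** learner may also use randomness. Those we construct never look at $\mathcal X^t$ before choosing.

## 4. Performance metrics

We use two losses from Kitaoka (2026a). The OS loss of round $t$ is
$$\ell_t(\theta)=\max_{y\in\mathcal X^t}\langle\theta,y\rangle-\max_{y\in\mathcal X^t_{\ge x^t}}\langle\theta,y\rangle .$$
A weight makes an *error* in round $t$ unless it has a unique optimal solution and this solution dominates $x^t$.

**Assumption 4.1 (Realizability).** Some $\theta^*\in\Delta$ makes no error in any round.

Let $\mathsf L^{\rm com},\mathsf L^{\rm inf},\mathsf L^{\rm rnd}$ be the minimax values of $\mathbb E\sum_{t\le T}\ell_t(\theta^t)$ for the three types of learner. The maximum is over realizable sequences with regions in $[0,1]^d$, and the horizon $T\ge2$ is known. For a given class of regions, let $\mathsf E^{\rm com},\mathsf E^{\rm inf},\mathsf E^{\rm rnd}$ be the minimax expected numbers of errors over realizable sequences of arbitrary finite length.

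**Remark 4.2.** We use three elementary facts.

1. We have $\ell_t(\theta)=\max_{y\in\mathcal X^t}\min_{y'\in\mathcal X^t_{\ge x^t}}\langle\theta,y-y'\rangle$. For regions in $[0,1]^d$, the loss therefore takes values in $[0,1]$ and is $1$-Lipschitz in the $\ell_1$ norm.
2. A map $y\mapsto(y+c\mathbf 1)/\Lambda$ with $\Lambda>0$ preserves optimality and dominance, and divides the OS loss by $\Lambda$.
3. Suppose that the regions are finite and that, in each round, *all* optimal solutions for $\theta$ dominate the action. Then every generic weight close enough to $\theta$ makes no error, so Assumption 4.1 holds.

## 5. Proposed methods

Put $J=\lceil\log_2T\rceil$ and $\eta=2^{-J}$. For $1\le j\le J$, the *cells of level $j$* are the level sets of $\theta\mapsto\lfloor2^jd\,\theta\rfloor$ in $\Delta$. These partitions are nested. A cell of level $j$ has $\ell_1$ diameter at most $2^{-j}$, and the number of such cells is
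$$n_j\le\binom{2^jd+d}{d}\le\bigl(\mathrm e(2^j+1)\bigr)^d.$$
Let $V_1$ contain one point from each cell of level $J$.

### 5.1 Elimination by deterministic learners

Both deterministic learners choose $\theta^t\in V_t$ and set $V_{t+1}=\{\theta\in V_t:\ell_t(\theta)\le\eta\}$. They choose so that a large loss removes many weights, at all scales simultaneously.

**Proposition 5.1 (Selection rules).** Let $d\ge3$ and $\gamma=2d+2$, and let $V\subset\Delta$ be finite and nonempty. For a region $\mathcal X\subseteq[0,1]^d$ and $x\in\mathcal X$, let $\ell$ be the OS loss, and let $\phi$ be the fraction of $V$ on which $\ell>\eta$.

(i) There is $\theta\in V$ such that, for all $\mathcal X$ and $x$ with $\ell(\theta)>4\eta$, we have $\phi=\Omega_d\bigl(\ell(\theta)^{d-2}/J\bigr)$.

(ii) For each $\mathcal X$ there is $\theta\in V$ such that, for all $x$ with $\ell(\theta)>2\gamma^2\eta$, we have $\phi=\Omega_d\bigl(\ell(\theta)^{(d-2)/2}/J^2\bigr)$.

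The proof is in Appendix B. Rule (ii) first looks for a weight whose near-optimal solutions exceed a low quantile in every coordinate. If there is none, many weights have near-optimal solutions on both sides of one coordinate hyperplane. The next proposition shows that such weights fall into few classes.

Put $K=\operatorname{Conv}\mathcal X+[-1,0]^d$. For $\zeta\in\mathbb R^d$ define
$$h(\zeta)=\max_{y\in K}\langle\zeta,y\rangle,\qquad g_\zeta(y)=h(\zeta)-\langle\zeta,y\rangle,\qquad K_\varepsilon(\zeta)=\{y\in K:g_\zeta(y)\le\varepsilon\}.$$
For $\theta\in\Delta$, we have $\ell(\theta)\le\varepsilon$ exactly when the *cap* $K_\varepsilon(\theta)$ meets $\mathcal X_{\ge x}$.

**Proposition 5.2 (Caps meeting a hyperplane).** Let $d\ge3$, $0<\varepsilon\le1/2$, and $H=\{y:y_i=q\}$. Let $V\subset\Delta$ be a finite set of weights whose caps $K_\varepsilon(\theta)$ meet $H$. Then $V$ can be partitioned into
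$$O_d\bigl(\varepsilon^{-(d-2)/2}\log(1/\varepsilon)\bigr)$$
classes such that $K_\varepsilon(\theta')\subseteq K_{\gamma^2\varepsilon}(\theta)$ whenever $\theta,\theta'$ are in the same class.

The proof is in Appendix A. The usual exponent for covering all caps is $(d-1)/2$. Proposition 5.2 saves one dimension even though the caps may extend far from $H$.

### 5.2 Multiscale mirror descent

For a distribution $p$ on $V_1$, let $p^{(j)}$ be the induced distribution on cells of level $j$. Put
$$D(q\|p)=\sum_{j=1}^J2^{-j}\,\mathrm{KL}(q^{(j)}\|p^{(j)}).$$
Start from any $p_1$ that gives each cell of level $j$ mass at least $2^{-j}/n_j$, for every $j$.

In round $t$, draw $\theta^t\sim p_t$. Let $b_{t,j}(\theta)=1$ if $\ell_t>2^{-j}$ throughout the level-$j$ cell of $\theta$, and let $b_{t,j}(\theta)=0$ otherwise. Then update
$$c_t=\sum_{j=1}^J2^{-j}b_{t,j},\qquad p_{t+1}=\operatorname*{arg\,min}_p\ \bigl\{\langle p,c_t\rangle+D(p\|p_t)\bigr\}.$$

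### 5.3 Priority raising

For M$^\natural$-convex regions, keep integer priorities $\lambda_i$, initially all $1$. Play the weight with $\theta_i\propto\lambda_i+i/(d+1)$ and compute its optimal solution $y$. Increase $\lambda_i$ by one for every $i$ with $y_i<x^t_i$. A round costs one forward-oracle call and $O(d)$ further operations. The rule resembles the ascending auction of Kelso and Crawford (1982).

## 6. Minimax analysis

### 6.1 Cumulative OS loss

**Theorem 6.1 (Deterministic learners).** For $d\ge3$,
$$\frac{T^{1-1/(d-2)}}{24\,d^2}\ \le\ \mathsf L^{\rm com}\ \le\ O_d\Bigl(T^{1-1/(d-2)}(\log T)^{2/(d-2)}\Bigr).$$
For $d\ge4$,
$$\frac{T^{1-2/(d-2)}}{896\,d^{9/2}}\ \le\ \mathsf L^{\rm inf}\ \le\ O_d\Bigl(T^{1-2/(d-2)}(\log T)^{6/(d-2)}\Bigr).$$

The proof is in Appendix B. All our lower bounds use finite regions, so they satisfy the polyhedral assumptions of Kitaoka (2026a).

State-by-state versions of the projected subgradient method, the Online Newton Step, and MetaGrad are committed learners. For $d\ge5$, none of them can guarantee even $O(\sqrt T)$ cumulative OS loss on realizable data. With an optimal agent, the Online Newton Step guarantees $O_d(\log T)$ (Sakaue et al., 2025).

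**Theorem 6.2 (Randomized learners).** On every sequence with regions in $[0,1]^d$, realizable or not, the learner of §5.2 satisfies
$$\mathbb E\sum_{t=1}^T\ell_t(\theta^t)\le7\min_{\theta\in\Delta}\sum_{t=1}^T\ell_t(\theta)+9d+7 .$$
Moreover, $\frac1{17}\min\{T,\lfloor(d-2)/12\rfloor\}\le\mathsf L^{\rm rnd}\le9d+7$.

The proof is in Appendix C. At $T=2^{d-2}$, the best deterministic average loss is still $\Omega(d^{-9/2})$, whereas the randomized one is exponentially small. Fixing a seed also shows that a learner using $b$ random bits loses at least $2^{-b}\mathsf L^{\rm inf}$. For fixed $d\ge5$, bounded loss thus requires $\Omega(\log T)$ random bits.

### 6.2 Number of errors

**Theorem 6.3 (Integer programs).** Let the regions be arbitrary nonempty subsets of $\{0,\dots,M\}^d$, where $M\ge1$ and $k=\lfloor(d-2)/4\rfloor\ge16$. Then
$$\begin{aligned}
(M+1)^{k^2}-1&\le\mathsf E^{\rm com}\le(2M+1)^{d^2},\\
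\tfrac1{24}k^3\ln(M+1)&\le\mathsf E^{\rm inf}\le d^3\ln(2M+1),\\
\tfrac k2\lfloor k\log_2(M+1)\rfloor&\le\mathsf E^{\rm rnd}\le d^2\ln(2M+1).
\end{aligned}$$

The proof is in Appendix D. Against an optimal agent, an informed learner makes $O(d^2\log(M+1))$ errors by halving. Outperformance therefore costs it a factor of order $d$.

**Theorem 6.4 (M$^\natural$-convex regions).** Let the regions be bounded M$^\natural$-convex subsets of $\mathbb Z^d$. Then
$$\mathsf E^{\rm com}=\mathsf E^{\rm inf}=\binom d2,\qquad \frac12\sum_{s=1}^d\lfloor\log_2s\rfloor\le\mathsf E^{\rm rnd}\le\ln d! .$$
The rule of §5.3 attains the deterministic value.

The proof is in Appendix E.

**Remark 6.5.** On these regions the uniform weight has zero OS loss, but ties may prevent it from outperforming the agent (Kitaoka, 2026a). Cycling the rule of §5.3 through $N$ offline observations resolves this. Within $N\bigl(\binom d2+1\bigr)$ oracle calls, it either completes an error-free pass or proves that no error-free weight exists.

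## 7. Conclusion

Randomization reduces the cumulative OS loss from a power of the horizon to $\Theta(d)$. Seeing the region first helps a deterministic learner, but for $d\ge5$ it only changes the exponent. For integer programs it reduces an exponential number of errors to a cubic one, and for M$^\natural$-convex regions it does not help.

Two questions remain open. The bounds of Theorem 6.1 differ by logarithmic factors and by factors depending on $d$. Also, apart from priority raising, our learners maintain exponentially many weights, and we do not know whether oracle-efficient learners can match them.

## Appendix A. Proof of Proposition 5.2

Translate $K$ so that $q=0$. This does not change the gaps $g_\zeta$, and $K$ lies in a cube of side $2$.

For $\theta\in V$, write $C=K_\varepsilon(\theta)$ and let $v\in\mathcal X$ be optimal for $\theta$. Since $v-[0,1]^d\subseteq K$, the cap $C$ contains $v-[0,\varepsilon]^d$. By John's theorem, $z+E\subseteq C\subseteq z+dE$ for some point $z$ and some ellipsoid $E$ centered at the origin. With $E^\circ$ denoting the polar ellipsoid, put
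$$P_\theta=z+\tfrac12E,\qquad Q_\theta=\theta+\tfrac{\varepsilon}{4d}E^\circ .$$
Then
$$\operatorname{vol}P_\theta\cdot\operatorname{vol}Q_\theta=c_d\,\varepsilon^d\tag{A.1}$$
for a constant $c_d>0$. Also, since $C-C\subseteq2dE$,
$$|\langle\zeta-\theta,y-y'\rangle|\le\varepsilon/2\qquad(\zeta\in Q_\theta,\ y,y'\in C).\tag{A.2}$$

*Step 1 (overlap implies comparable caps).* Let $\zeta\in Q_\theta$ and $y\in K$. The point $v+(y-v)/\max\{1,g_\theta(y)/\varepsilon\}$ lies in $C$. Hence (A.2) gives
$$|\langle\zeta,v-y\rangle-g_\theta(y)|\le\tfrac12\max\{\varepsilon,g_\theta(y)\}.$$
In particular, $\langle\zeta,v-y\rangle\ge-\varepsilon/2$ for all $y\in K$, so $0\le g_\zeta(v)\le\varepsilon/2$. From $g_\zeta(y)=g_\zeta(v)+\langle\zeta,v-y\rangle$ we obtain
$$K_\varepsilon(\theta)\subseteq K_{2\varepsilon}(\zeta)\subseteq K_{4\varepsilon}(\theta).\tag{A.3}$$
Thus $Q_\theta\cap Q_{\theta'}\ne\emptyset$ implies $K_\varepsilon(\theta)\subseteq K_{4\varepsilon}(\theta')$.

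Suppose instead that $p\in P_\theta\cap P_{\theta'}$. Then $g_{\theta'}(p)\le\varepsilon$, and $g_{\theta'}\ge0$ on $p+\frac12E\subseteq K$. Hence $|\langle\theta',u\rangle|\le2\varepsilon$ for $u\in E$. Since $C\subseteq p+(d+\frac12)E$, we have $g_{\theta'}\le(2d+2)\varepsilon$ on $C$.

Either kind of overlap therefore gives $K_\varepsilon(\theta)\subseteq K_{\gamma\varepsilon}(\theta')$, and likewise with $\theta$ and $\theta'$ exchanged.

*Step 2 (the classes).* Take a maximal $W\subseteq V$ for which the sets $P_w$ are pairwise disjoint and the sets $Q_w$ are pairwise disjoint. Assign each $\theta\in V$ to some $w\in W$ with which it has an overlap.

Let $\theta,\theta'$ be assigned to $w$, and let $v$ be optimal for $w$. If $y\in K_\varepsilon(\theta')\subseteq K_{\gamma\varepsilon}(w)$, then
$$y'=v+(y-v)/\gamma\in K_\varepsilon(w)\subseteq K_{\gamma\varepsilon}(\theta).$$
As $g_\theta$ is affine and $g_\theta(v)\ge0$, we get $g_\theta(y)\le\gamma g_\theta(y')\le\gamma^2\varepsilon$. It remains to bound $|W|$.

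*Step 3 (primal volume).* Define
$$s(\theta)=\max_{y\in K_\varepsilon(\theta)}|y_i|\in[\varepsilon/2,2],\qquad r(\theta)=\max\{\varepsilon,\max_{l\ne i}\theta_l\}\in[\varepsilon,1].$$
For powers of two $s$ and $r$, let $W_{s,r}$ consist of the $\theta\in W$ with $s/2<s(\theta)\le s$ and $r/2<r(\theta)\le r$. We claim that
$$\sum_{\theta\in W_{s,r}}\operatorname{vol}P_\theta=O_d(s\varepsilon/r).\tag{A.4}$$
These disjoint ellipsoids lie in $K\cap\{|y_i|\le s\}$, which proves the claim when $r<2\varepsilon$.

If $r\ge2\varepsilon$, each $\theta\in W_{s,r}$ has $\theta_l>r/2$ for some $l\ne i$. Then $y+(2\varepsilon/r)e_l\notin K$ for all $y\in P_\theta$. On a line parallel to $e_l$, the points of $K$ with this property have length at most $2\varepsilon/r$. Integrating over the slab and summing over $l$ gives (A.4).

*Step 4 (dual volume).* Let $\theta\in W_{s,r}$ and $\zeta\in Q_\theta$. For $l\ne i$, both $v$ and $v-(\varepsilon/r)e_l$ lie in $C$. By (A.2), $|\zeta_l|\le\theta_l+r/2\le2r$.

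Let $\Lambda$ be the line through $\zeta$ parallel to $e_i$, and put $m=\inf_\Lambda h$. Choose $c\in C\cap H$. The function $\langle\cdot,c\rangle$ is constant on $\Lambda$, so (A.3) gives $m\ge\langle\zeta,c\rangle\ge h(\zeta)-2\varepsilon$. Thus $\zeta$ belongs to the interval
$$I=\{\xi\in\Lambda:h(\xi)\le m+2\varepsilon\},$$
which depends only on $\Lambda$.

Next choose $y\in C$ with $|y_i|>s/2$, and put $t=(8\varepsilon/s)\operatorname{sign}y_i$. By (A.3),
$$h(\zeta+te_i)\ge\langle\zeta,y\rangle+ty_i>h(\zeta)-2\varepsilon+4\varepsilon\ge m+2\varepsilon .$$
So $\zeta$ is within $8\varepsilon/s$ of an endpoint of $I$. The union of the sets $Q_\theta$, $\theta\in W_{s,r}$, therefore meets each line parallel to $e_i$ in length at most $16\varepsilon/s$. Hence
$$\sum_{\theta\in W_{s,r}}\operatorname{vol}Q_\theta=O_d(r^{d-1}\varepsilon/s).\tag{A.5}$$

*Step 5 (counting).* By (A.1), (A.4), (A.5), and the Cauchy–Schwarz inequality,
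$$|W_{s,r}|^2\,c_d\,\varepsilon^d=O_d(r^{d-2}\varepsilon^2).$$
Thus $|W_{s,r}|=O_d((r/\varepsilon)^{(d-2)/2})$. The sum over $r\le1$ is geometric, and $s$ takes $O(\log(1/\varepsilon))$ values. ∎

## Appendix B. Proofs for deterministic learners

### B.1 Proof of Proposition 5.1

Call $2^{-1},\dots,2^{-J}$ the *scales*.

*Part (i).* For each $i$, write $\theta=\theta_ie_i+(1-\theta_i)u^i(\theta)$ with $u^i(\theta)$ in the facet $\{u\in\Delta:u_i=0\}$. The choice is arbitrary if $\theta=e_i$. For each scale $\varepsilon$, split this facet into $N_\varepsilon=O_d(\varepsilon^{-(d-2)})$ parts of $\ell_1$ diameter at most $\varepsilon$.

The $(i,\varepsilon)$-*shadow* of $\theta\in V$ consists of the $\theta'\in V$ such that $\theta'_i\le\theta_i$ and $u^i(\theta')$ is in the same part as $u^i(\theta)$. Call it small if it has fewer than $|V|/(dJN_\varepsilon)$ elements. Within one part, all weights with a small shadow lie in the shadow of the one among them with the largest $i$th coordinate. Their number is therefore less than $|V|/(dJN_\varepsilon)$. Summing over parts, coordinates, and scales shows that some $\theta\in V$ has no small shadow. Select it.

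Suppose that $\ell(\theta)>4\eta$, and take the scale with $2\varepsilon<\ell(\theta)\le4\varepsilon$. An optimal solution $v$ for $\theta$ has $v_i<x_i$ for some $i$. For every $y\in\mathcal X_{\ge x}$, the vector $w=v-y$ satisfies $w_i<0$ and
$$\theta_iw_i+(1-\theta_i)\langle u^i(\theta),w\rangle\ge\ell(\theta)>0.$$
Hence $\langle u^i(\theta),w\rangle>0>w_i$, and decreasing $\theta_i$ increases the left side. Moving $u^i(\theta)$ within its part changes that side by at most $\varepsilon$. Every $\theta'$ in the $(i,\varepsilon)$-shadow thus has $\ell(\theta')\ge\ell(\theta)-\varepsilon>\eta$. So $\phi\ge1/(dJN_\varepsilon)$, as required.

*Part (ii).* Put $b_i(\theta)=\max\{y_i:y\in K_\eta(\theta)\}$. If $\ell(\theta)\le\eta$, then $x\le b(\theta)$. Let $q_i$ be the $\lceil|V|/(2d)\rceil$th smallest value of $b_i$ on $V$, counted with multiplicity. At least $|V|/(2d)$ weights have $b_i\le q_i$, and fewer than $|V|/(2d)$ have $b_i<q_i$.

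Suppose first that, for some $\theta\in V$, every point of $K_\eta(\theta)$ dominates $q$. Select it. If $\ell(\theta)>0$, then $x_i>q_i$ for some $i$, so $\phi\ge1/(2d)$.

Otherwise, every cap $K_\eta(\theta)$ with $b(\theta)\ge q$ meets some hyperplane $\{y_i=q_i\}$, by convexity. More than half of $V$ satisfies $b(\theta)\ge q$. Hence one such hyperplane meets the caps of a set $V'\subseteq V$ with $|V'|\ge|V|/(2d)$.

At each scale $\varepsilon$, Proposition 5.2 splits $V'$ into $N_\varepsilon=O_d(J\varepsilon^{-(d-2)/2})$ classes. Classes of size less than $|V'|/(JN_\varepsilon)$ contain fewer than $|V'|/J$ weights in total. Select a weight $\theta\in V'$ that avoids these small classes at all $J$ scales.

If $\ell(\theta)>2\gamma^2\eta$, take the scale with $\gamma^2\varepsilon<\ell(\theta)\le2\gamma^2\varepsilon$. Then $K_{\gamma^2\varepsilon}(\theta)$ misses $\mathcal X_{\ge x}$. So does $K_\eta(\theta')$ for each $\theta'$ in the class of $\theta$. Hence $\phi\ge1/(2dJN_\varepsilon)$. ∎

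### B.2 Upper bounds in Theorem 6.1

The point of $V_1$ in the level-$J$ cell of $\theta^*$ is never removed, by Remark 4.2(1). The removed fractions therefore satisfy $\sum_t\phi_t\le\ln|V_1|=O_d(J)$.

Rounds with loss at most $2\gamma^2\eta$ contribute at most $2\gamma^2$ in total. Over the other rounds, rule (i) gives $\sum_t\ell_t(\theta^t)^{d-2}=O_d(J^2)$, and rule (ii) gives $\sum_t\ell_t(\theta^t)^{(d-2)/2}=O_d(J^3)$. Hölder's inequality yields both bounds. ∎

### B.3 Lower bound for committed learners

A deterministic learner can be simulated, so we may construct the sequence adaptively. Put $n=d\lceil T^{1/(d-2)}\rceil$ and $r=1/(dn)$. The *candidates* are the weights $(p,0)\in\Delta$ with $np\in\mathbb Z^{d-1}$. There are $\binom{n+d-2}{d-2}>T$ of them. A candidate *survives* a round if all its optimal solutions dominate the action. Let $\theta$ be the learner's weight.

If $\theta_d\ge1/2$, use the action $x=\frac12(\mathbf 1-e_d)$ and the region $\{e_d,x\}$. The loss is at least $1/4$, and all candidates survive.

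Otherwise write $\theta=((1-\theta_d)v,\theta_d)$. Use the action $x=(-2\cdot\mathbf 1,r/2)$ and the region consisting of $0$, $x$, and
$$y^j=\bigl(e_j-(v_j+r)\mathbf 1,\ r/2\bigr),\qquad j=1,\dots,d-1.$$
Every point except $0$ dominates $x$. Since $\langle\theta,y^j\rangle=-(1-\theta_d)r+\theta_dr/2\le-r/4$, the loss is at least $r/4$.

A candidate fails to survive only if $p\le v+r\mathbf 1$. Both $p$ and $v$ sum to $1$, so this confines each $p_j$ to an interval of length $(d-1)r<1/n$. Thus at most one candidate is lost.

Some candidate survives all $T$ rounds, and Remark 4.2(3) gives realizability. All regions lie in $[-2,1]^d$. After rescaling, each round costs at least $r/12\ge T^{-1/(d-2)}/(24d^2)$. ∎

### B.4 Lower bound for informed learners

The region must now be fixed before the weight is known. We build it so that the action alone can exclude the solutions near any given direction.

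*Step 1 (directions and cubes).* Put
$$n=\lfloor T^{1/(d-2)}\rfloor+1,\qquad L=\frac1{n\sqrt d},\qquad\rho=\frac L{4d},$$
and let $S=\{p\in\mathbb R^{d-1}_{\ge0}:\|p\|_2=1\}$. The *candidates* are the $n^{d-2}>T$ points of $S$ with $p_1,\dots,p_{d-2}\in\{L,2L,\dots,nL\}$. Let $P\subset S$ be a finite Euclidean $\rho$-net containing them.

For $j=0,\dots,d-1$, let grid $j$ be the tiling of $\mathbb R^{d-1}$ by half-open cubes of side $L$, shifted by $(jL/d)\mathbf 1$. Each cube contains at most one candidate. Each coordinate of a point $u$ is at distance less than $L/(2d)=2\rho$ from the walls of at most one grid. There are $d$ grids and $d-1$ coordinates, so some cube contains the open ball of radius $2\rho$ about $u$.

*Step 2 (solutions and actions).* Give the cubes $B$ of grid $j$ that meet $P$ distinct labels $a_B\in[6j,6j+1]$. Choose $\delta\in(0,1/4]$ so that any two labels differ by at least $2\delta$. For $p\in P$ and a labeled cube $B$, define
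$$Z_p=\{\pm6d\}\cup\{a_{B'}\pm(1+p_1+\delta):B'\ni p\}\subset[-6d,6d],$$
$$y(p,z)=(p_1+z,\ p_1-z,\ p_2,\dots,p_{d-1}),\qquad x(B)=(a_B-1,\ -a_B-1,\ -1,\dots,-1).$$
The smaller of the first two coordinates of $y(p,z)-x(B)$ is $1+p_1-|z-a_B|$, and the remaining coordinates are at least $1$. This gives two properties.

- **(P1)** If $p\in B$, then $y(p,z)-x(B)$ has a coordinate at most $-\delta$ for every $z\in Z_p$. Indeed, the two values attached to $B$ have $|z-a_B|=1+p_1+\delta$. All others have $|z-a_B|\ge5-9/4>1+p_1+\delta$.
- **(P2)** If $p\notin B$, then $y(p,z)\ge x(B)+\delta\mathbf 1$ for some $z\in Z_p$. Indeed, let $B'\ni p$ be in the grid of $B$. One of its two values has $|z-a_B|=1+p_1+\delta-|a_B-a_{B'}|\le1+p_1-\delta$.

For $\theta\in\Delta$, put $\bar\theta=(\theta_1+\theta_2,\theta_3,\dots,\theta_d)$ and $\tau=\theta_1-\theta_2$. Then
$$\langle\theta,y(p,z)\rangle=\langle\bar\theta,p\rangle+\tau z,\qquad\langle\theta,x(B)\rangle=-1+\tau a_B .$$
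For a candidate $p$, let $\theta(p,\tau)$ be the weight with $\bar\theta=p/\|p\|_1$ and $\theta_1-\theta_2=\tau$. Choose $\tau_0>0$ so small that $\theta(p,\tau)\in\Delta$ whenever $|\tau|<\tau_0$, and
$$6d\tau_0<\delta,\qquad24d\tau_0\le\frac{\rho^2}{\sqrt d},\qquad24d\tau_0<\frac{1-\langle p,p'\rangle}{\|p\|_1}\tag{B.1}$$
for all candidates $p$ and all $p'\in P\setminus\{p\}$.

*Step 3 (one round).* For each surviving candidate $p$, we maintain a nonempty interval $I_p=(\alpha-\beta,\alpha+\beta)\subseteq(-\tau_0,\tau_0)$. The invariant is that no $\theta(p,\tau)$ with $\tau\in I_p$ has made an error so far. Initially $I_p=(-\tau_0,\tau_0)$.

Put $\psi_p(z)=\alpha z+\beta z^2/(24d)$ for surviving candidates, and $\psi_p=0$ for the other $p\in P$. Then $|\psi_p|\le6d\tau_0$ on $Z_p$. Present the region consisting of all actions $x(B)$ and all points
$$y(p,z)-\psi_p(z)\mathbf 1\qquad(p\in P,\ z\in Z_p).$$
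We say that such a point has *type* $p$.

Given the learner's weight $\theta$, put $u=\bar\theta/\|\bar\theta\|_2\in S$. Take a cube $B$ containing the open ball of radius $2\rho$ about $u$. This cube meets $P$. Play the action $x(B)$.

Some $p\in P$ has $\langle u,p\rangle\ge1-\rho^2/2$. Using $z=\pm6d$, the optimal value is at least
$$\|\bar\theta\|_2(1-\rho^2/2)+6d|\tau|-6d\tau_0.$$
By (P1) and (B.1), a point dominating $x(B)$ is an action or has a type $p\notin B$. Its value is thus at most
$$\|\bar\theta\|_2(1-2\rho^2)+6d|\tau|+6d\tau_0.$$
Since $\|\bar\theta\|_2\ge1/\sqrt d$, the loss is at least $\rho^2/\sqrt d$ by (B.1).

*Step 4 (realizability).* Discard the candidate in $B$, if there is one. For each other surviving candidate $p$, take $z$ from (P2). The point $y(p,z)-\psi_p(z)\mathbf 1$ dominates $x(B)$ by (B.1).

Again by (B.1), all optimal solutions for $\theta(p,\tau)$ with $\tau\in I_p$ have type $p$. Among them, the objective is a constant plus the strictly concave function $z'\mapsto\tau z'-\psi_p(z')$. At $\tau=\alpha+\beta z/(12d)\in I_p$, its unique maximizer is $z$. As $Z_p$ is finite, $z$ remains the unique maximizer in $Z_p$ on an open subinterval of $I_p$. Replace $I_p$ by this subinterval.

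A candidate survives all $T$ rounds, so the sequence is realizable. The regions lie in $[-7d,7d]^d$. After rescaling, each round costs at least
$$\frac{\rho^2}{14d^{3/2}}=\frac1{224\,d^{9/2}n^2}\ge\frac{T^{-2/(d-2)}}{896\,d^{9/2}}.\qquad∎$$

## Appendix C. Proof of Theorem 6.2

*Step 1 (the surrogate).* We claim that
$$\ell_t/2-\eta\le c_t\le2\ell_t .\tag{C.1}$$
If $b_{t,j}(\theta)=1$, then $2^{-j}<\ell_t(\theta)$, and summing gives the upper bound. If $2^{-m}<\ell_t(\theta)\le2^{1-m}$, the Lipschitz property gives $b_{t,j}(\theta)=1$ for $m<j\le J$. This gives the lower bound.

*Step 2 (one update).* The function $D$ is the Bregman divergence of a weighted sum of negative entropies. Each $p_t$ has full support, because entropy has infinite slope at the boundary. First-order optimality then gives, for every distribution $q$,
$$\langle p_{t+1},c_t\rangle+D(p_{t+1}\|p_t)=\langle q,c_t\rangle+D(q\|p_t)-D(q\|p_{t+1}).$$
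For a $\{0,1\}$-valued function $b$, the Gibbs variational inequality gives
$$\langle p',b\rangle+\mathrm{KL}(p'\|p)\ge-\ln\langle p,\mathrm e^{-b}\rangle\ge(1-1/\mathrm e)\langle p,b\rangle .$$
Applying this at each level shows that the left side of the preceding identity is at least $(1-1/\mathrm e)\langle p_t,c_t\rangle$.

*Step 3 (summation).* Fix $\theta\in\Delta$, and let $q$ be the point mass on the member of $V_1$ in its level-$J$ cell. Then $\langle q,c_t\rangle=c_t(\theta)$ and
$$D(q\|p_1)\le\sum_j2^{-j}\ln(2^jn_j)\le2\ln2+d(1+\ln6)\le1.4+2.8d.$$
Summing Step 2 over $t$ and using (C.1), we obtain
$$\mathbb E\sum_t\ell_t(\theta^t)\le\frac2{1-1/\mathrm e}\Bigl(2\sum_t\ell_t(\theta)+1.4+2.8d\Bigr)+2T\eta\le7\sum_t\ell_t(\theta)+9d+7 .$$

*Step 4 (lower bound).* Put $m=\lfloor(d-2)/2\rfloor$ and $n=\lfloor m/6\rfloor=\lfloor(d-2)/12\rfloor$. We may assume $n\ge1$. The Gilbert–Varshamov bound gives at least $\mathrm e^{m/8}\ge2^n$ words in $\{0,1\}^m$ at pairwise distance at least $m/4$. Index $2^n$ of them as $w^\sigma$, $\sigma\in\{1,2\}^n$.

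In round $t\le n$, define
$$y^\sigma=(w^\sigma,\mathbf 1-w^\sigma,e_{\sigma_t}),\qquad x^{(b)}=(0,0,e_b)\quad(b=1,2).$$
The region consists of these points and all points $\frac12(y^\sigma+y^{\sigma'})+\frac1{16}\mathbf 1$ with $\sigma_t\ne\sigma'_t$. The latter dominate neither $x^{(1)}$ nor $x^{(2)}$.

Draw $\sigma$ uniformly, and let the action of round $t$ be $x^{(\sigma_t)}$. Under $\theta^*=(w^\sigma,\mathbf 1-w^\sigma,0)/m$, the point $y^\sigma$ has value $1$ and all other points have value at most $15/16$. So the sequence is realizable.

For any $\theta\in\Delta$, the best value among points dominating $x^{(b)}$ is attained at some $y^{\sigma'}$ with $\sigma'_t=b$. The shifted midpoint of the two maximizers is feasible. The losses for the two possible actions therefore average at least $1/16$, and $\sigma_t$ is independent of everything the learner has seen.

Rescaling from $[0,17/16]^d$ leaves expected loss at least $1/17$ per round. Any later rounds use a one-point region. Averaging over $\sigma$ gives a fixed sequence with the claimed loss. ∎

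## Appendix D. Proof of Theorem 6.3

### D.1 Upper bounds

The hyperplanes $\langle\theta,a\rangle=0$ with $0\ne a\in\{-M,\dots,M\}^d$ cut $\Delta$ into at most $(2M+1)^{d^2}$ open chambers. Weights in one chamber share a unique optimal solution in every region. Let $V$ initially contain one weight per chamber, and delete a weight when it makes an error. By Remark 4.2(3), $V$ never becomes empty. The deleted fractions thus sum to at most $d^2\ln(2M+1)$.

A committed learner plays any member of $V$, so each error deletes a weight. A randomized learner plays a uniform member of $V$, so its error probability equals the deleted fraction.

An informed learner computes the optimal solutions for all members of $V$. Let $q_i$ be the $\lceil|V|/d\rceil$th smallest of their $i$th coordinates. For each $i$, fewer than $|V|/d$ of the solutions fall below $q_i$. Hence some member of $V$ has a solution dominating $q$, and the learner plays it. An error implies $x_i^t>q_i$ for some $i$, which deletes at least $|V|/d$ weights. All three upper bounds follow.

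### D.2 Lower bounds

Put $R=(M+1)^k$. For $0\le c<R$, let $[c]\in\{0,\dots,M\}^k$ be the digit vector of $c$ in base $M+1$. For $w\in\{0,\dots,R-1\}^k$, put
$$\omega^w=\bigl(1,M+1,\dots,(M+1)^{k-1},\ w_1+\tfrac12,\dots,w_k+\tfrac12\bigr)\in\mathbb R^{2k}.$$
We write weights without normalization and pad all vectors with zeros to length $d$. A candidate survives a round if all its optimal solutions dominate the action. One final survivor suffices for realizability, by Remark 4.2(3).

*Randomized learners.* Put $b=\lfloor\log_2R\rfloor$, draw $w$ uniformly from $\{0,\dots,2^b-1\}^k$, and let the agent be optimal for $\omega^w$. For $c\ge1$, the region $\{([c],0),(0,e_l)\}$ consists of two incomparable points, and the action reveals whether $w_l\ge c$. Binary search on each $w_l$ gives $kb$ rounds, each with error probability at least $1/2$.

*Committed learners.* The candidates are the $R^k$ weights $(\omega^w,\omega^w,0,0)$. They are invariant under exchanging twin coordinates of the first two blocks, and under exchanging the two coordinates that follow. We may thus assume that the learner's weight begins with $(u,u',f_1,f_2)$, where $u\le u'$ and $f_1\le f_2$.

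Use the action $x=(0,0,1,0)$. The region consists of $x$, the point $v=(0,M\mathbf 1,0,1)$, and the points
$$(a^+,\ M\mathbf 1-a^-,\ 1,0)\quad\text{for all }a\in\{-M,\dots,M\}^{2k}\text{ with }\langle u,a\rangle\le0 .$$
Here $a^\pm$ are the positive and negative parts of $a$. Since $\langle u,a^+\rangle-\langle u',a^-\rangle\le\langle u,a\rangle\le0$, the point $v$ is optimal for the learner. It is the only point that does not dominate $x$, so the learner errs.

A candidate survives if $\langle\omega^w,a\rangle>0$ for some listed $a$. If $w_l<w'_l$, then $a=(-[w'_l],e_l)$ satisfies $\langle\omega^w,a\rangle<0<\langle\omega^{w'},a\rangle$. One of $\pm a$ is listed, so one of $w,w'$ survives. Thus at most one candidate is lost per round, which forces $R^k-1$ errors.

*Informed learners.* We maintain a nonempty set $V$ of vectors $w$ whose weights $\omega^w$ have survived. We also maintain $A\subseteq\{1,\dots,k\}$ such that each $w\in V$ is determined by its coordinates in $A$. Hence
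$$\Psi=|A|\ln R-\ln|V|\ge0.$$
Initially both sets are full and $\Psi=0$. Let $\mu$ be the uniform distribution on the current $V$. While $|A|>k/2$, perform whichever of the following moves applies.

*Move 1.* Suppose that $\mu(w_l-w_{l'}=a)>k^{-2}$ for some distinct $l,l'\in A$ and some integer $a$. Restrict $V$ to this event and remove $l$ from $A$. No round is played. The potential $\Psi$ decreases by at least $\ln R-2\ln k\ge\frac12\ln R$, because $k^4\le2^k$ for $k\ge16$.

*Move 2.* Otherwise, choose $c\in\mathbb Z^A$ minimizing
$$\Phi(c)=\mathbb E_\mu\max_{l\in A}(w_l+c_l)-\frac1{|A|}\sum_{l\in A}c_l.$$
A minimizer exists because $\Phi$ is invariant under common shifts and $\Phi(c)\ge(\max c-\min c)/|A|$.

Let $F_l$ be the event that $l$ attains the inner maximum, and $F'_l$ the event that it does so uniquely. Comparing $c$ with $c\pm e_l$ gives
$$\mu(F'_l)\le1/|A|\le\mu(F_l).$$
Each $F_l$ is thus nonempty, so $\max c-\min c\le R-1$. After a shift, $0\le c_l<R$ for all $l$. As Move 1 does not apply, each pairwise tie has probability at most $k^{-2}$. Hence $\mu(F_l)\le2/k+1/k=3/k$.

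Present the region consisting of
$$y^l=([c_l],\ e_l,\ \mathbf 1-e_l),\qquad x^{(l)}=(0,0,e_l)\qquad(l\in A),$$
where each block has length $k$. Every $x^{(l)}$ is dominated by each $y^{l'}$ with $l'\ne l$. Some $y^l$ is therefore optimal for the learner's weight. Play $x^{(l)}$, which causes an error. Every $w\notin F_l$ survives, so replace $V$ by $V\setminus F_l$. This increases $\Psi$ by at most $-\ln(1-3/k)\le6/k$.

Every move shrinks $A$ or $V$, so the process stops, after at least $k/2$ moves of the first kind. If it made $n$ moves of the second kind, then $0\le\Psi\le6n/k-(k/4)\ln R$. Therefore $n\ge k^3\ln(M+1)/24$. ∎

## Appendix E. Proof of Theorem 6.4

We use the greedy theorem for a bounded M$^\natural$-convex set $\mathcal X$ (Murota, 2003, Chapter 4). The function $f(S)=\max_{y\in\mathcal X}\sum_{i\in S}y_i$ is submodular. A weight $\theta$ with distinct positive components has the unique optimal solution
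$$y_i(\theta)=f(S_i(\theta)\cup\{i\})-f(S_i(\theta)),\qquad S_i(\theta)=\{j:\theta_j>\theta_i\}.$$
By Remark 4.2(3), we may take $\theta^*$ to have distinct positive components. Let $r_i\in\{1,\dots,d\}$ be the rank of $\theta_i^*$ in increasing order.

*Deterministic upper bound.* We show that priority raising preserves $\lambda\le r$. Suppose that its weight $\theta$ has $y_i(\theta)<x^t_i\le y_i(\theta^*)$. By submodularity, $S_i(\theta)\not\subseteq S_i(\theta^*)$. So some $j$ has $\theta_j>\theta_i$ and $r_j<r_i$. Then
$$\lambda_i\le\lambda_j\le r_j<r_i,$$
and increasing $\lambda_i$ preserves the invariant. Every error causes an increase, and there are at most $\sum_i(r_i-1)=\binom d2$ increases.

*Deterministic lower bound.* Start with $S=\{1,\dots,d\}$. While $|S|\ge2$, present for $|S|-1$ rounds the indicator vectors of the proper subsets of $S$. These are the independent sets of a matroid, so the region is M$^\natural$-convex.

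In each round, choose $i\in S$ with the least weight under $\theta^t$ and play $e_i$. The indicator of $S\setminus\{i\}$ is optimal, so the learner errs. After these rounds some element of $S$ has not been chosen in them. Remove it from $S$.

Any positive weight that increases in the order of removal, with the remaining element largest, makes no error. The learner makes $\sum_{s=2}^d(s-1)=\binom d2$ errors.

*Randomized bounds.* Optimal solutions depend only on the order of the components. The randomized learner of Appendix D.1, run on the $d!$ orders, thus makes at most $\ln d!$ expected errors.

For the lower bound, insert the coordinates one at a time into a hidden order. Place the $s$th coordinate uniformly in one of $2^{\lfloor\log_2s\rfloor}$ of the $s$ available gaps. Reveal its position by binary search, using regions $\{e_i,e_j\}$ and an optimal agent. Each comparison is a fair bit given the past, so it causes an error with probability at least $1/2$. ∎
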